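# What the Baseline's Score Reveals: Conservative Dueling Bandits below the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In conservative contextual dueling bandits, the learner sees $K$ independent items per round and is told the probability that a baseline item beats the best of them. This score has so far been used only to check safety. We ask how much it says about the unknown utility. For linear utilities in fixed dimension and $K\ge3$, we show that exact scores lower the minimax regret from $\sqrt T$ to $\tilde\Theta(T^{1/2-1/K})$, even when the baseline is chosen adversarially. If the score's log-odds are reported with noise of scale $\nu\le1$, the minimax regret is
$$\tilde\Theta\big(T^{1/2-1/K}+\nu^{\min\{1,\,2/(K-2)\}}\sqrt T\big).$$
If scores are exact and the baseline follows a fixed ranking, the same algorithm has polylogarithmic regret for fixed $K$. We also beat $\sqrt T$ for finite classes, with only logarithmic dependence on their size. Our algorithms meet the baseline constraint at every round with high probability. The main tool is a dimension-free inequality for maxima of independent random vectors, with sharp exponent $2/K$.

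## 1 Introduction

A system that learns from users' choices usually replaces one that already works, and it is expected not to do much worse while it learns. Conservative bandits formalize this requirement for numerical rewards (Wu et al., 2016; Kazerouni et al., 2017). Deb, Ghavamzadeh and Banerjee (2026), henceforth DGB, extend it to pairwise comparisons. They score each item by its probability of beating the best item on offer, and they require the better displayed item to keep up with a baseline in cumulative score. Their regret is of order $\sqrt T$, as are the best worst-case bounds for unconstrained contextual dueling bandits (Saha, 2021; Saha and Krishnamurthy, 2022; Zhang et al., 2026).

As is customary, DGB's main model tells the learner how well the baseline performs. Their algorithms use this number only in a safety budget, and they show that crude bounds on it give the same guarantees. However, their score is measured against the best item. Reporting it therefore reports the baseline's exact suboptimality, which is a second source of feedback. *What is this feedback worth?*

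Earlier work points in both directions. Knowing the optimal mean in a multi-armed bandit permits bounded regret on each instance, but the worst case remains $\sqrt T$ (Bubeck et al., 2013). On the other hand, a baseline that is always optimal supplies demonstrations, from which online inverse optimization obtains logarithmic regret (Besbes et al., 2021). Multiple-instance learning also extracts information from maxima over independent items (Blum and Kalai, 1998). Our maximum is observed only relative to a baseline item, and that item may be selected to conceal as much as possible.

A small example shows how such concealment works. Take two nearly tied good items, each of probability $p$, and one common poor item. When all three appear, the baseline picks the poor one, whose gap is the same whichever good item is better. The baseline is forced to reveal something only when the list consists entirely of the two good items. The learner thus faces a real choice at rate about $p^2$, while the score resolves it at rate about $p^K$. Taking $p\approx T^{-1/K}$ leaves $T^{1-2/K}$ rounds to be settled by comparisons, at a cost of $T^{1/2-1/K}$. We prove that, up to logarithmic and dimension factors, no linear instance is harder.

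Our contributions are the following.

1. **An inequality for random lists:** If a family of utilities can agree on the gap of some item except with probability $q$, then it shares a best item except with probability $O(K^4q^{2/K})$ (Theorem 3.1).
2. **Linear utilities:** We determine the minimax regret jointly in $T$, $K$ and the score noise, up to logarithms (Corollary 4.1). With exact scores it is $T^{1/6}$ for three items and $T^{1/4}$ for four.
3. **Ranking baselines:** The term $T^{1/2-1/K}$ disappears when the baseline maximizes a fixed function, however poor that function is (Theorem 4.3).
4. **General utility functions:** For finite classes and exact scores, we obtain the exponent $\frac12-\frac1{2K-2}$ with only logarithmic dependence on the class size (Theorem 5.1).

## 2 Problem Formulation

The horizon $T\ge2$ is known. In round $t$, a list $S_t$ of $K\ge3$ items is drawn i.i.d. from an unknown distribution $P$, independently of the past. A baseline item $b_t\in S_t$ is selected by an arbitrary rule, which may depend on $S_t$, the past and the true utility $f$. The learner displays $x_t,y_t\in S_t$, possibly equal. Given everything so far, $x_t$ wins with probability $\sigma(f(x_t)-f(y_t))$, where $\sigma$ is the logistic function.

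For a utility $g$, write $\Delta_g(x;S)=\max_{y\in S}g(y)-g(x)$. The score of an item is $s_t(x)=\sigma(-\Delta_f(x;S_t))$, and the regret is
$$\mathrm{Reg}(T)=\tfrac12\sum_{t\le T}\big[\Delta_f(x_t;S_t)+\Delta_f(y_t;S_t)\big].$$

**Definition 2.1 (Baseline constraint).** For $\alpha\in(0,1)$, the *surplus* of round $t$ is $\max\{s_t(x_t),s_t(y_t)\}-(1-\alpha)s_t(b_t)$. A run is *$\alpha$-conservative* if every partial sum of surpluses is nonnegative.

**Assumption 1 (Utility class).** A bound $B\ge1$ is known. In the *linear case*, items lie in the unit ball of $\mathbb R^d$, and $f=\langle\theta^\star,\cdot\rangle$ with $\theta^\star\in\Theta=\{\theta:\|\theta\|_2\le B/2\}$. In the *finite case*, $f$ belongs to a known finite class $\mathcal F$ whose members satisfy $|g(x)-g(y)|\le B$. In both cases, scores are at least $\underline s=\sigma(-B)$.

**Assumption 2 (Score reports).** Let $\Delta_t=\Delta_f(b_t;S_t)$. Before acting, the learner sees $S_t$, $b_t$ and $\hat\Delta_t=\Delta_t+\zeta_t$. Given the past, $S_t$ and $b_t$, the noise $\zeta_t$ is centered and $\nu$-sub-Gaussian, with $\nu\in[0,1]$ known.

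Since $\sigma$ is invertible, $\nu=0$ is DGB's model with known scores. Our rates are expressed through
$$\rho=\max\big\{T^{-1/K},\ \nu,\ \nu^{2/(K-2)}\big\}.$$
Constants $C$ and $O(\cdot)$ may depend on $B$. The notation $\tilde O$ also hides polylogarithms of $T,K,d,1/\alpha,1/\delta$ and $\log(2|\mathcal F|)$.

We use DGB's algorithms as subroutines, run with the trivial score bounds $[\underline s,1/2]$.

**Fact 2.1 (DGB, Theorems A.1 and 4.1, Appendices B.7 and B.8).** *Use MaxInP-BC with $\Gamma=d^2$ in the linear case, and BTIGW-BC with $\Gamma=K\log(2|\mathcal F|)$ in the finite case. With probability at least $1-\delta$, the algorithm is $\alpha$-conservative and has $\mathrm{Reg}(n)=\tilde O(\sqrt{\Gamma n}+\Gamma/\alpha^2)$ for all $n\le T$.*

Their proofs condition on the lists and never use their distribution; see their Appendix A.1 and the opening of Appendix B. The guarantee therefore holds on any subsequence of rounds, provided each round is selected before its comparison is drawn.

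## 3 Agreement on Gaps Forces Agreement on Winners

A *committee* $G$ is a finite list of utility functions. For a list $S$ of items, define
$$a_G(S)=\min_{x\in S}\max_{g\in G}\Delta_g(x;S),\qquad \xi_G(S)=\min_{b\in S}\max_{g,g'\in G}\big|\Delta_g(b;S)-\Delta_{g'}(b;S)\big|.$$
The *ambiguity* $a_G$ vanishes when the committee shares a best item. The *disclosure* $\xi_G$ vanishes when some choice of baseline has the same gap under every member.

**Theorem 3.1 (Ambiguity forces disclosure).** *For every committee $G$, distribution $P$ and $r\ge0$, a list $S\sim P^K$ satisfies*
$$\mathbb P\big(a_G(S)>2K^2r\big)\le18K^4\,\mathbb P\big(\xi_G(S)>r\big)^{2/K}.$$

*Proof sketch.* Say that two items clash if the committee orders them both ways by a clear margin. Any $K(K-1)$ items, each clashing with another, contain $K$ items with disclosure above $r$. We apply this to random stars and random matchings in the clash graph, which bounds the probability of a clash (Appendix A.1). ∎

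The bound does not depend on the size of $G$. Letting $p\to0$ in the introductory example shows that the exponent $2/K$ cannot be raised.

## 4 Linear Utilities: Screening by Committee

We use past reports to decide whether the current round needs a comparison, in the spirit of query by committee (Seung et al., 1992). We may assume $\nu\ge1/T$, since raising $\nu$ to this value does not change $\rho$. Put $\iota=\log(eT/\delta)$ and $\Lambda=Cd\iota$, with $C$ sufficiently large.

**Estimator.** Write $\Delta_i^\theta=\Delta_\theta(b_i;S_i)$. Following Russo and Van Roy (2013), define
$$\hat\theta_t\in\arg\min_{\theta\in\Theta}\sum_{i<t}(\Delta_i^\theta-\hat\Delta_i)^2,\qquad V_t=\Big\{\theta\in\Theta:\sum_{i<t}(\Delta_i^\theta-\Delta_i^{\hat\theta_t})^2\le9\nu^2\Lambda\Big\}.$$

**Committee.** Let $G_t=(\theta_0,\dots,\theta_d)$ list points of $V_t$ that span a simplex of maximum volume in its affine hull, with repetitions if the hull has lower dimension. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every $\theta\in V_t$ can be written as
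$$\theta=\sum_jc_j\theta_j,\qquad\sum_jc_j=1,\qquad|c_j|\le1.\tag{1}$$

**Algorithm 1 (Screened MaxInP-BC).** Set
$$\varepsilon=\min\Big\{\frac1{\rho\sqrt T},\frac\alpha{d+1}\Big\},\qquad N_0=\lceil C'd^4\iota^2/\alpha^2\rceil,$$
with $C'$ sufficiently large. In round $t$, compute $a_t=a_{G_t}(S_t)$ and an item $\hat x_t$ attaining it.

1. *Warm-up:* if $t\le N_0$, display $(b_t,b_t)$.
2. *Direct:* otherwise, if $a_t\le\varepsilon$, display $(\hat x_t,\hat x_t)$.
3. *Forwarded:* otherwise, pass the round to a single running copy of MaxInP-BC with confidence $\delta/4$.

**Main result.** Let $Q$ be the number of forwarded rounds. These are the only rounds that can compare distinct items.

**Theorem 4.1 (Safety and regret).** *In the linear case, with probability at least $1-\delta$, Algorithm 1 is $\alpha$-conservative and*
$$\mathrm{Reg}(T)=\tilde O\Big(K^4d^3\rho\sqrt T+\frac{K^4d^4}{\alpha^2}\Big),\qquad Q=\tilde O\Big(K^4d^2\rho^2T+\frac{K^4d^4}{\alpha^2}\Big).$$

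*Proof sketch.* The committee and $\theta^\star$ nearly agree on past baseline gaps, so their disclosure is small on past lists. Disclosure does not depend on the baseline rule, so this carries over to a fresh list. Theorem 3.1 then shows that few rounds are forwarded. On direct rounds, (1) transfers the committee's verdict to $\theta^\star$ (Appendix B). ∎

**Theorem 4.2 (Lower bound).** *Let $d\ge2$ and $B\ge3$. For all $K\ge3$, $T\ge2$ and $\nu\in[0,1]$, there are two linear instances such that every learner, conservative or not, has $\mathbb E\,\mathrm{Reg}(T)\ge\rho\sqrt T/50$ on one of them. The two instances share a three-point item distribution, a baseline rule depending only on $S_t$, and $\mathcal N(0,\nu^2)$ report noise.*

**Corollary 4.1 (Minimax rate).** *Fix $d\ge2$, $B\ge3$ and $\alpha$. Among learners that are $\alpha$-conservative with probability at least $1-1/T$, the minimax expected regret is $\rho\sqrt T$ up to polylogarithmic factors in $T$, uniformly over $K\ge3$ and $\nu\in[0,1]$.*

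*Proof.* Theorem 4.2 gives the lower bound. If $K\le\log T$, use Theorem 4.1 with $\delta=1/T$. Otherwise $\rho\ge1/e$, and Fact 2.1 suffices. ∎

Call the baseline a *ranker* if it maximizes a fixed function over $S_t$, with ties broken by position. The function may be unknown and unrelated to $f$.

**Theorem 4.3 (Ranking baselines).** *If the baseline is a ranker, then with probability at least $1-\delta$, Algorithm 1 is $\alpha$-conservative and*
$$\mathrm{Reg}(T)=\tilde O\big(4^K(d^3\nu\sqrt T+d^4/\alpha^2)\big).$$

**Remark 4.1 (What is necessary).** Appendix B.4 proves three further statements for exact scores.

- For fixed $K$, regret $\tilde O(T^{1/2-1/K})$ requires a budget of $\tilde\Omega(T^{1-2/K})$ comparisons, which matches our bound on $Q$.
- If items within a list may be dependent, the lower bound returns to $\Omega(\sqrt T)$.
- Some exponential dependence on $K$ is unavoidable in Theorem 4.3.

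## 5 General Utility Functions

A finite class is linear in $|\mathcal F|$ features, so Theorem 4.1 gives it the rate $\rho\sqrt T$ with constants depending on the class. To depend only on $\log|\mathcal F|$, we replace the spanner by a weighted vote. Outvoted functions gain weight, as in the reweighting method of Clarkson (1995).

**Algorithm 2 (Screened BTIGW-BC).** Set $w(g)=1$ for all $g\in\mathcal F$, and
$$L=2\log\frac{8|\mathcal F|T}{\delta},\qquad\tau=\min\Big\{\frac\alpha2,\Big(\frac LT\Big)^{\frac{K-2}{2K-2}}\Big\},\qquad N_0=\Big\lceil\frac{\log_2|\mathcal F|}{2\alpha\underline s}\Big\rceil.$$
In round $t$, let $\hat x_t$ attain $\mu_t=\min_{x\in S_t}w\{g:\Delta_g(x;S_t)>0\}/w(\mathcal F)$.

1. *Warm-up:* if $t\le N_0$, display $(b_t,b_t)$.
2. *Direct:* otherwise, if $\mu_t\le\tau$, display $(\hat x_t,\hat x_t)$ and double $w(g)$ for every $g$ with $\Delta_g(\hat x_t;S_t)>0$.
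3. *Forwarded:* otherwise, pass the round to a single running copy of BTIGW-BC with confidence $\delta/4$.

After every round, set $w(g)=0$ if $\Delta_g(b_t;S_t)\ne\Delta_t$.

**Theorem 5.1 (Safety and regret).** *In the finite case with $\nu=0$, with probability at least $1-\delta$, Algorithm 2 is $\alpha$-conservative and*
$$\mathrm{Reg}(T)=\tilde O\Big(K^4\sqrt{LT}\,\Big(\frac LT\Big)^{\frac1{2K-2}}+\frac{K^4L}{\alpha^2}\Big).$$

*Proof sketch.* Applying Theorem 3.1 to a committee sampled from $w$ bounds the tail of $\mu_t$. Each mistake doubles the weight of $f$, while the total weight grows slowly (Appendix C). ∎

## 6 Conclusion

A baseline score defined against the best item changes the statistical problem. With independent items and exact scores, it replaces the horizon $T$ by about $T^{1-2/K}$, and the gain degrades gradually with noise. For adversarial baselines, the gain disappears once $K$ reaches order $\log T$.

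Three questions remain. Our dependence on $d$ is not optimized. The set $V_t$ can be nonconvex, and we do not give a polynomial-time implementation of Algorithm 1. We also do not know the best exponent of $T$ when only polylogarithmic dependence on $|\mathcal F|$ is allowed.

## Appendix A. Inequalities for Random Lists

Identify an item $x$ with the vector $(g(x))_{g\in G}$. Inequalities between vectors, and additions of scalars, are coordinatewise. Let $\|x\|=\max_ix_i-\min_ix_i$, which is a seminorm. Let $J(A)$ be the coordinatewise maximum of a list $A$.

Call $b\in A$ a *witness* if $\|J(A)-b\|\le r$. Thus $\xi_G(A)>r$ exactly when $A$ has no witness. Sublists are chosen by position, so repeated items count separately.

### A.1 Proof of Theorem 3.1

Let $n=K(K-1)$, which is even and at least $6$. Two vectors *clash* if each exceeds the other by more than $nr$ in some coordinate.

**Lemma A.1 (A sublist without a witness).** *If each of $n$ vectors clashes with another of them, then some $K$ of them form a list with no witness.*

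*Proof.* *Case 1: for some vector $c$, there are $K-1$ members $z$ with $\|z-c\|\le r$.*

Each such $z$ satisfies $c+t_z\le z\le c+t_z+r$ for a scalar $t_z$. Let $x$ be the one with the largest $t_z$, so that $z\le x+r$ for all of them. Let $y$ clash with $x$. Then $y$ is not among these $K-1$ members. Add it to them, and let $J$ be the maximum of the resulting list.

Choose coordinates with $y_i>x_i+nr$ and $x_j>y_j+nr$. Then $J_i=y_i$ and $x_j\le J_j\le x_j+r$. Hence $\|J-y\|>nr$ and $\|J-x\|>(n-1)r$. Since $\|z-x\|\le2r$, we also have $\|J-z\|>(n-3)r\ge r$. The list has no witness.

*Case 2: every vector $c$ has at most $K-2$ members within distance $r$.*

Draw an arc $z\to z'$ when $z\le z'+r$. If $z$ reaches $z'$, then $z\le z'+(n-1)r$. Let $J^*$ be the maximum of all $n$ vectors. Start at a member attaining $J^*_1$, and walk to a member $x$ of a strongly connected component with no outgoing arcs. Then $x_1\ge J_1^*-(n-1)r$.

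Since $x$ clashes with some member, there is a coordinate $j$ with $J_j^*>x_j+nr$. Let $y$ attain $J^*_j$. Then $y$ cannot reach $x$.

Suppose a sublist $A$ contains $x$ and $y$ and has a witness $b$. If $b$ attained $J(A)$ in some coordinate, then $b\ge J(A)-r$, so $x\to b$ and $y\to b$. By the choice of its component, $x$ is reachable from $b$, and hence from $y$, a contradiction. So $b<J(A)$ in every coordinate. In particular, $b\ne y$ and $J(A)=J(A\setminus b)$. Also $b\ne x$, because
$$(J(A)-x)_j-(J(A)-x)_1>nr-(n-1)r=r.$$

A $K$-sublist that contains $x,y$ and has a witness is therefore specified by $K-3$ further members, followed by a member $b$ within distance $r$ of $J(A\setminus b)$. There are at most $(K-2)\binom{n-2}{K-3}$ such sublists. The total number of $K$-sublists containing $x,y$ is
$$\binom{n-2}{K-2}=\frac{(K-1)^2}{K-2}\binom{n-2}{K-3},$$
which is larger. ∎

We now average the lemma, in the manner of a supersaturation argument (Erdős and Simonovits, 1983). Fix any $q>\mathbb P(\xi_G(S)>r)$, and let $q(x)$ be the probability that $\xi_G(S)>r$ given that the first item is $x$. Put
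$$N=\binom nK,\qquad D=(2Nq)^{1/K},\qquad\deg(x)=P\{y:y\text{ clashes with }x\}.$$

*Items of high degree.* Fix $x$ with $\deg(x)>D$. Draw $n-1$ independent items conditioned to clash with $x$. Lemma A.1 applies to these items together with $x$. A union bound over sublists with and without $x$ gives
$$1\le\frac{Nq(x)}{\deg(x)^{K-1}}+\frac{Nq}{\deg(x)^K}.$$
The last term is below $1/2$, so $\deg(x)\le2Nq(x)/D^{K-2}$. Integrating over $x$ yields
$$\mathbb E\big[\deg(x)\mathbf 1\{\deg(x)>D\}\big]\le2Nq/D^{K-2}=D^2.$$

*Items of low degree.* Let $\gamma$ be the probability that two independent items clash and both have degree at most $D$. Suppose $\gamma>D^2$, and draw $n/2$ independent pairs conditioned on this event.

Each pair has density at most $1/\gamma\le D^{-2}$ with respect to $P^2$. Each single member has density at most $D/\gamma\le D^{-1}$ with respect to $P$. Thus any $K$ of the $n$ items have joint density at most $D^{-K}$. Lemma A.1 and a union bound give $1\le Nq/D^K=1/2$, a contradiction. Hence $\gamma\le D^2$.

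*Conclusion.* Two independent items clash with probability at most $3D^2$. If no pair in $S$ clashes, each pair can be oriented from some $x$ to some $y$ with $y\le x+nr$. In a tournament, a vertex of maximum outdegree reaches every other vertex in at most two steps. Therefore $a_G(S)\le2nr\le2K^2r$.

Using $N\le(eK)^K$, we conclude that
$$\mathbb P\big(a_G(S)>2K^2r\big)\le3\binom K2D^2\le\tfrac32\,2^{2/3}e^2K^4q^{2/K}\le18K^4q^{2/K}.$$
Let $q$ decrease to $\mathbb P(\xi_G(S)>r)$. ∎

### A.2 A nearly linear inequality for rankers

For a ranker with choice $b(S)$, put $\tilde\xi_G(S)=\|J(S)-b(S)\|$.

**Lemma A.2.** *Let $G$ have $m$ members, and suppose $\mathbb P(\tilde\xi_G(S)>r)\le q$ with $q\in(0,1]$. Then*
$$\mathbb P\big(a_G(S)>3mr\big)\le4^Kq\,\big(2+\log(1/q)\big).$$

*Proof.* We first prove a deterministic claim. Consider $2K-2$ items with maximum $J$, all of whose $K$-sublists have $\tilde\xi_G\le r$. Then some item $z$ satisfies $z\ge J-3r$.

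Suppose not. Order the items $z_1,z_2,\dots$ by the ranker's preference, and let $J^{(k)}$ be the maximum of $z_k,z_{k+1},\dots$. For $k\le K-1$, the vector $J^{(k)}-z_k$ is the maximum of $J(A)-z_k$ over the $K$-sublists $A$ with baseline $z_k$. Hence $\|J^{(k)}-z_k\|\le r$.

If $J^{(k)}=J$, our supposition forces $z_k<J-2r$ in every coordinate, and then $J^{(k+1)}=J$. By induction, $z_1,\dots,z_{K-1}<J-2r$.

Let $A$ consist of these items and an item $x$ attaining $J$ in some coordinate. Its baseline is $z_1$, so $\|J-J(A)\|\le2r$. Since $J-J(A)$ has a zero coordinate, $J(A)\ge J-2r$. This forces $x\ge J-2r$, a contradiction, and proves the claim.

Now give each item the quantile $U$ of its coordinate sum under $P$, breaking ties at random so that $U$ is uniform. Extend $S$ by $K-2$ independent items conditioned to have quantiles below the largest quantile in $S$.

If the extended list has a member $z\ge J-3r$, then the item $x\in S$ of largest quantile satisfies
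$$\sum_i(J-x)_i\le\sum_i(J-z)_i\le3mr,$$
so $a_G(S)\le3mr$. By the claim, it remains to bound the probability that some $K$-sublist of the extended list has $\tilde\xi_G>r$.

The extended list has density at most $(\max U)^{-(K-2)}$ with respect to the product law. Fix a $K$-sublist with largest quantile $u$. Integrating out the other items bounds its density by
$$1+(K-2)\log(1/u)\le1+\log(1/u^K).$$
Under the product law, $u^K$ is uniform. An event of product probability at most $q$ therefore has probability at most $\int_0^q(1+\log(1/v))\,dv=q(2+\log(1/q))$. There are at most $4^K$ sublists. ∎

## Appendix B. Proofs for Section 4

Let $\mathbb P_t$ and $\mathbb E_t$ condition on all rounds before $t$. For adapted $X_t\in[0,c]$, the inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality give, with probability at least $1-\delta'$,
$$\sum_{t\le T}X_t\le2\sum_{t\le T}\mathbb E_tX_t+c\log(1/\delta').\tag{2}$$
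Let $G_t^+$ be $G_t$ with $\theta^\star$ appended, and put $\xi_t=\xi_{G_t^+}(S_t)$.

### B.1 Disclosure on a fresh list

**Lemma B.1.** *There is $H=O(d^2\iota)$, with $H\ge1$, such that the following holds with probability at least $1-\delta/4$. For all $t\le T$ and $r>0$,*
$$\theta^\star\in V_t\qquad\text{and}\qquad\mathbb P_t(\xi_t>r)\le\frac Ht\Big(1+\frac{\nu^2}{r^2}\Big).$$
*For a ranker, the same statement holds with $\tilde\xi$ in place of $\xi$.*

*Proof.* Let $\Theta_h$ be an $h$-net of $\Theta$ with $h=1/(32BT^3)$ and $\log|\Theta_h|=O(d\iota)$. Gaps are $2$-Lipschitz in $\theta$. Write $Z_i(\theta)=\Delta_i^\theta-\Delta_i\in[-B,B]$.

*The confidence set.* Apply Ville's inequality to the sub-Gaussian exponential supermartingale with parameter $1/(2\nu^2)$, and apply the sub-Gaussian tail bound to each $\zeta_i$. Except with probability $(|\Theta_h|+2T)e^{-\Lambda}\le\delta/8$, we have for all $\theta\in\Theta_h$ and $t\le T$ that
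$$\sum_{i<t}\zeta_iZ_i(\theta)\le\tfrac14\sum_{i<t}Z_i(\theta)^2+2\nu^2\Lambda,\qquad|\zeta_t|\le\nu\sqrt{2\Lambda}.$$
Optimality of $\hat\theta_t$ gives $\sum_{i<t}Z_i(\hat\theta_t)^2\le2\sum_{i<t}\zeta_iZ_i(\hat\theta_t)$. Passing to the nearest net point and using $\nu\ge1/T$, we get
$$\sum_{i<t}Z_i(\hat\theta_t)^2\le8\nu^2\Lambda+4BhT+8hT\nu\sqrt{2\Lambda}\le9\nu^2\Lambda.$$
Thus $\theta^\star\in V_t$, and every $\theta\in V_t$ has $\sum_{i<t}Z_i(\theta)^2\le36\nu^2\Lambda$.

Choosing $b=b_i$ in the definition of disclosure gives $\xi_{G_t^+}(S_i)\le2\max_j|Z_i(\theta_j)|$. Hence
$$\sum_{i<t}\xi_{G_t^+}(S_i)^2\le144(d+1)\nu^2\Lambda.\tag{3}$$

*Generalization.* Apply the multiplicative Chernoff bound to every $G'\in\Theta_h^{d+2}$, every power of two $r'\in[T^{-2}/4,B]$, and every $t\le T$. Except with probability $\delta/8$,
$$(t-1)\,\mathbb P\big(\xi_{G'}(S)>r'\big)\le2\,\#\{i<t:\xi_{G'}(S_i)>r'\}+8(d+2)\Lambda.\tag{4}$$

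The desired tail bound is trivial if $t=1$, $r<T^{-2}$ or $r>B$. Otherwise, take $r'\in(r/4,r/2]$ and round $G_t^+$ to a net committee $G'$. Rounding changes disclosure by at most $4h\le r/8$. So the probability in (4) is at least $\mathbb P_t(\xi_t>r)$, while the count is at most
$$\#\{i<t:\xi_{G_t^+}(S_i)>r/8\}=O(d\nu^2\Lambda/r^2)$$
by (3). This proves the bound with $H=O(d\Lambda)$.

For a ranker, $\tilde\xi_G$ is also a fixed function of $S$, satisfies (3), and has the same Lipschitz constant. The proof is unchanged. ∎

**Lemma B.2 (Transfer to the true utility).** *If $\theta^\star\in V_t$, then $\Delta_f(\hat x_t;S_t)\le(d+1)(a_t+\xi_t)$.*

*Proof.* Let $b$ attain $\xi_t$, and omit $S_t$ from the notation. The difference $\Delta_\theta(\hat x_t)-\Delta_\theta(b)=\langle\theta,b-\hat x_t\rangle$ is linear in $\theta$. By (1),
$$\Delta_f(\hat x_t)=\sum_jc_j\big[\Delta_{\theta_j}(\hat x_t)+\Delta_f(b)-\Delta_{\theta_j}(b)\big].$$
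Each bracket has absolute value at most $a_t+\xi_t$. ∎

### B.2 Proof of Theorem 4.1

Work on the events of Lemma B.1, Fact 2.1, and four applications of (2) with $\delta'=\delta/8$.

*Ambiguity.* Put $u_0=\nu/\sqrt T$ and $\varepsilon_0=1/(\rho\sqrt T)$. Since $a_t\le a_{G_t^+}(S_t)$, we may combine Lemma B.1 with Theorem 3.1 at $r=u/(2K^2)$. The factor $(4K^4)^{2/K}$ is bounded, and $\sum_{t\le T}t^{-2/K}\le3T^{1-2/K}$. We obtain
$$\sum_t\mathbb P_t(a_t>u)\le MT\big[\rho^2+(u_0/u)^{4/K}\big],\qquad M=CK^4H^{2/K}=\tilde O(K^4d^{4/3}).\tag{5}$$
Since $\nu\le\rho^{(K-2)/2}$, we also have
$$(u_0/\varepsilon_0)^{4/K}=(\nu\rho)^{4/K}\le\rho^2.\tag{6}$$

*Forwarded rounds.* By (6) and $\varepsilon\le\varepsilon_0$, the right side of (5) at $u=\varepsilon$ is at most $2MT\rho^2(\varepsilon_0/\varepsilon)^2=2M/\varepsilon^2$. By (2), $Q=\tilde O(M/\varepsilon^2)$, which implies the stated bound on $Q$. By Fact 2.1, these rounds have regret
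$$\tilde O\big(d\sqrt M(\rho\sqrt T+d/\alpha)+d^2/\alpha^2\big).$$

*Direct rounds.* The function $u\mapsto u(u_0/u)^{4/K}$ is monotone. By $\nu\le\rho$ and (6), it is at most $\rho/\sqrt T$ at both ends of $[u_0,\varepsilon_0]$. Moreover, $1\le\varepsilon_0/u_0\le T^2$. Integrating (5) over this interval, and using the trivial bound $T$ below it, gives
$$\sum_t\mathbb E_t\min\{a_t,\varepsilon_0\}\le M\rho\sqrt T\,(2+2\log T).$$
Integrating the tail in Lemma B.1 gives
$$\mathbb E_t\xi_t\le BH/t+2\nu\sqrt{H/t}.\tag{7}$$
By Lemma B.2 and two applications of (2), direct rounds have regret $\tilde O(dM\rho\sqrt T+d^2\nu\sqrt T+d^3)$. The warm-up costs at most $BN_0$. Adding the three contributions proves the regret bound.

*Safety.* Put $r_0=\alpha/(d+1)$, so that $\varepsilon\le r_0$. We have $\sigma(-z)\ge\frac12-\frac z4$ for $z\ge0$, and $s_t(b_t)\le\frac12$. By Lemma B.2, a direct round has surplus at least
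$$\frac\alpha2-\frac{d+1}4(\varepsilon+\xi_t)\ge-\frac{d+1}4(\xi_t-r_0)_+.$$
Lemma B.1 gives $\mathbb E_t(\xi_t-r_0)_+\le H(B+1/r_0)/t$. By (2), the negative surpluses of all direct rounds total $O(d^4\iota^2/\alpha)$ in absolute value.

Each warm-up round earns at least $\alpha\underline s$, so the warm-up covers this amount when $C'$ is large enough. The surpluses of forwarded rounds have nonnegative partial sums by Fact 2.1. ∎

### B.3 Proof of Theorem 4.3

Use the ranker version of Lemma B.1. Since $\xi\le\tilde\xi$, the safety proof and (7) still apply. Lemma A.2, with $m=d+2$, gives
$$\mathbb P_t(a_t>u)\le\frac{M'}t\Big(1+\frac{9m^2\nu^2}{u^2}\Big),\qquad M'=4^KH(2+\log T).$$

Integrating as in (7) gives $\sum_t\mathbb E_ta_t=\tilde O(M'+d\nu\sqrt{M'T})$. Taking $u=\varepsilon$ and using (2) gives $Q=\tilde O(M'(1+d^2\nu^2/\varepsilon^2))$. Finally, $1/\varepsilon\le\sqrt T+(d+1)/\alpha$.

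By Lemma B.2 and (2), direct rounds cost $\tilde O(4^Kd^3(1+\nu\sqrt T))$. By Fact 2.1, forwarded rounds cost $\tilde O(2^K(d^3\nu\sqrt T+d^4/\alpha^2))$. Adding $BN_0$ completes the proof. ∎

### B.4 Proof of Theorem 4.2 and Remark 4.1

Here $\nu$ is the actual noise scale and may be zero.

*The instances.* The items are $e_1$, $e_2$ and $0$, with probabilities $p$, $p$ and $1-2p$, where $p\le1/4$. The two parameters are $\theta_+=(1,1-\eta)$ and $\theta_-=(1-\eta,1)$, with $0<\eta\le1/2$, padded with zeros if $d>2$.

Call a list *full* if it contains all three items. Call it *revealing* if it contains $e_1$ and $e_2$ but not $0$. The baseline is $0$ on full lists. On other lists, it is the first of $e_1,e_2,0$ that is present.

The baseline gaps of the two instances differ by $\eta$ on revealing lists and agree on all others. A list is revealing with probability at most $(2p)^K$. It is full with probability at least $6p^2(1-2p)\ge3p^2$.

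*A two-point bound.* We adapt the two-arm swap argument of Bubeck et al. (2013). Suppose the lists are i.i.d. across rounds and full with probability $\pi$. Suppose also that the reports contribute at most $1/4$ to the chain-rule expansion of $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)$. We claim that
$$\max_\pm\mathbb E_\pm\mathrm{Reg}(T)\ge\tfrac14\min\{1/\eta,\ \pi\eta T\}.\tag{8}$$

Two Bernoulli laws whose log-odds differ by $z$ have divergence at most $z^2/8$. A comparison of $e_1$ with $e_2$ thus contributes at most $\eta^2/2$ and has regret $\eta/2$. A comparison of $e_i$ with $0$ contributes at most $\eta^2/8$ and has regret at least $1/4$. Comparisons therefore contribute at most $\eta\,\mathbb E_+\mathrm{Reg}(T)$ in total.

If $\mathbb E_+\mathrm{Reg}(T)\le1/(4\eta)$, the total divergence is at most $1/2$. By Pinsker's inequality, the two laws of the history are then within total variation $1/2$. On a full list, the report has the same law under both instances, and the two regrets of any pair sum to at least $\eta$. Since the list is independent of the past, the two expected regrets of each round sum to at least $\pi\eta/2$. This proves (8).

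*Choice of parameters.* There are three cases.

- **$\rho=T^{-1/K}$.** Take $p=\rho/4$ and $\eta=1/(2\rho\sqrt T)$. With probability at least $1-2^{-K}\ge7/8$, no list is revealing. Conditioned on this event, the lists are still i.i.d. across rounds, $\pi\ge3p^2$, and the reports contribute nothing.
- **$\rho=\nu^{2/(K-2)}$.** Take $p$ and $\eta$ by the same formulas. The reports contribute at most $T(2p)^K\eta^2/(2\nu^2)=2^{-K}/8$.
- **$\rho=\nu$.** Take $p=1/4$ and $\eta=\nu/(2\sqrt T)$. The reports contribute at most $T\eta^2/(2\nu^2)=1/8$.

In each case, the right side of (8) is at least $3\rho\sqrt T/128$. Since $\frac78\cdot\frac3{128}>\frac1{50}$, Theorem 4.2 follows. ∎

*Comparison budget.* Suppose the learner compares distinct items at most $Q\ge1$ times. In the first case above, take $\eta=1/(2\sqrt Q)$ instead. The conditional divergence is at most $1/8$, so the same argument gives regret $\Omega(T^{1-2/K}/\sqrt Q)$. This proves the first statement of Remark 4.1.

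*Dependent items.* If every list is full, then (8) with $\pi=1$ and $\eta=1/(2\sqrt T)$ gives regret at least $\sqrt T/8$.

*Rankers.* Give the three items equal probability, and let the baseline rank $0$ first. For $T\le(3/2)^K/6$, all lists are full with probability at least $1/2$. Conditioning on this event gives regret at least $\sqrt T/16$, which is exponential in $K$ at the largest such $T$. ∎

## Appendix C. Analysis for General Utility Functions

*Disclosure.* Fix $t\ge2$ and a committee $G\in\mathcal F^m$ with $\mathbb P(\xi_G(S)>0)>mL/t$. It has zero disclosure on all of $S_1,\dots,S_{t-1}$ with probability at most $e^{-mL/2}$. Summing over all $G$, $m\ge1$ and $t\le T$ gives at most $\delta/4$.

Functions of positive weight agree on every past baseline gap, so any committee of them has zero disclosure on past lists. Outside the exceptional event, every such committee of size $m$ therefore satisfies $\mathbb P(\xi_G(S)>0)\le mL/t$ in round $t$. This bound is trivial for $t=1$.

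*Ambiguity.* Fix $u\in(0,1]$. Sample $m=\lceil\log(2K)/u\rceil$ functions independently, in proportion to their weights at the start of round $t$. If $\mu_t>u$, the sampled committee shares a best item with probability at most $K(1-u)^m\le1/2$. Theorem 3.1 with $r=0$ now gives
$$\mathbb P_t(\mu_t>u)\le36K^4(mL/t)^{2/K}\le CK^4\big(L/(tu)\big)^{2/K}.$$
The definition of $\tau$ implies $T(L/T)^{2/K}\le L\tau^{-2+2/K}$. Summing over $t$, we obtain
$$\sum_t\mathbb P_t(\mu_t>u)\le CK^4L\,\tau^{-2}(\tau/u)^{2/K}.$$
Evaluate this at $u=\tau$, and also integrate it over $[0,\tau]$. Two applications of (2) with $\delta'=\delta/4$ yield
$$Q=O(K^4L/\tau^2),\qquad\sum_t\min\{\mu_t,\tau\}=O(K^4L/\tau).\tag{9}$$

*Mistakes.* Let $\mathcal A_t$ be the set of direct rounds through $t$, and let $E_t$ count those in which the displayed item is suboptimal. The true utility is never eliminated, and its weight after round $t$ is $2^{E_t}$. A direct round $i$ multiplies the total weight by at most $1+\mu_i$, and no other round increases it. Thus
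$$E_t\le\log_2|\mathcal F|+2\sum_{i\in\mathcal A_t}\mu_i.\tag{10}$$

*Safety.* A direct round has surplus at least $\alpha/2$ if it is correct, and at least $(\alpha-1)/2$ otherwise. On these rounds $\mu_i\le\tau\le\alpha/2$. By (10), their total surplus through any time $t$ is at least
$$\tfrac12\big(\alpha|\mathcal A_t|-E_t\big)\ge-\tfrac12\log_2|\mathcal F|.$$
The warm-up covers this amount. The surpluses of forwarded rounds have nonnegative partial sums by Fact 2.1.

*Regret.* Combining (9), (10) and Fact 2.1 gives
$$\mathrm{Reg}(T)\le B(N_0+E_T)+\tilde O\big(\sqrt{KLQ}+KL/\alpha^2\big)=\tilde O\big(K^4L/\tau+KL/\alpha^2\big).$$
The four failure probabilities sum to at most $\delta$. Substituting the value of $\tau$ proves Theorem 5.1. ∎
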